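# A One-Potential Proof of the High-Probability Bound for Stochastic Exponentially Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Mahdavi, Zhang and Jin (2015) that the averaged online Newton step has excess risk $O(d\log T/T)$ with high probability on exponentially concave losses. We show that each update multiplies a positive potential by at most one minus a multiple of the instantaneous regret. This factor is linear in the loss, so taking expectations and applying Markov's inequality finishes the proof. No martingale concentration inequality or variance estimate is needed. The algorithm is unchanged and no assumption is added. The explicit bound improves: its confidence term becomes $3\log(1/\delta)/(\beta T)$.

**Keywords:** online Newton step, exp-concavity, excess risk, potential functions

## 1. Introduction

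We consider the stochastic optimization problem

$$\min_{\mathbf w\in\mathcal W}\ \mathcal L(\mathbf w)\equiv\mathbb E[\ell(\mathbf w;\xi)],\tag{1}$$

where $\mathcal W\subseteq\mathbb R^d$ is closed and convex, and the law of $\xi$ is accessible only through i.i.d. samples $\xi_1,\ldots,\xi_T$. A solution $\widehat{\mathbf w}$ is judged by its *excess risk* $\mathcal L(\widehat{\mathbf w})-\min_{\mathbf w\in\mathcal W}\mathcal L(\mathbf w)$.

For convex Lipschitz losses, stochastic gradient methods converge at the rate $O(1/\sqrt T)$ (Nemirovski et al., 2009). For exponentially concave (exp-concave) losses, the online Newton step (ONS) of Hazan et al. (2007) has regret $O(d\log T)$, so its average iterate has expected excess risk $O(d\log T/T)$. The main theorem of Mahdavi et al. (2015) states that this rate also holds with high probability. Their proof derives a concentration inequality from two results on self-normalized processes. It then applies that inequality twice, to the gradient noise and to a sum of squares.

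Other proofs have appeared since. Mehta (2017) deduces a Bernstein condition from exp-concavity and applies the inequality of Freedman (1975), following Kakade and Tewari (2009). Recent work still takes this route (Bai et al., 2026). Wintenberger (2024) combines a self-normalized inequality with a Poissonian one. The shortest earlier argument we know is that of van der Hoeven et al. (2023), which builds on van der Hoeven et al. (2022). It starts from a regret bound for losses evaluated at midpoints, extracts a negative quadratic term from exp-concavity, and uses that term to cancel the variance in a Freedman-type inequality. These results also cover other learners or unbounded gradients, which we do not consider. For the present theorem, each needs a deterministic regret analysis, a concentration inequality, and an argument that absorbs the variance.

We show that the last two ingredients can be dropped. Written in multiplicative form, the usual deterministic calculation for ONS gives

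$$\Phi_{t+1}\le\Phi_t\Big(1-\frac\beta3\big(\ell(\mathbf w_t;\xi_t)-\ell(\mathbf w_*;\xi_t)\big)\Big)$$

for a positive potential $\Phi_t$, where $\mathbf w_*$ solves (1) and $3/\beta$ is the step size. Averaging over $\xi_t$ replaces $\ell$ by $\mathcal L$ with no error term. The potential therefore decays exponentially in the cumulative excess risk. It is also bounded below by an inverse polynomial in $T$, so Markov's inequality gives the theorem.

The ingredients have precedents. The projection, determinant and tangent inequalities below are those of Hazan et al. (2007). The potential is the reciprocal of a Gaussian density, in line with the exponential-weights view of ONS (van der Hoeven et al., 2018). Our scalar inequality is a relative of the bound $e^{x-x^2}\le1+x$, $x\ge-1/2$, used by Cesa-Bianchi et al. (2007) and Wintenberger (2017). Koolen et al. (2016) bound exponential moments of linear-plus-quadratic regret terms under a Bernstein condition, and Liu et al. (2023) analyze stochastic mirror descent directly through a moment generating function. Our contribution is the pathwise inequality displayed above and the resulting proof, in which no variance appears. Mahdavi et al. (2015) also give a lower bound for the squared loss. It is independent of their upper bound, and we do not revisit it.

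**Organization** Section 2 fixes the assumptions, recalls the algorithm and states the result. Section 3 proves it with explicit constants, and Section 4 concludes.

## 2. The Algorithm and Main Result

For a positive definite matrix $\mathbf A$, let $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$, and let $\|\cdot\|$ be the Euclidean norm. We abbreviate $\ell_t(\cdot)=\ell(\cdot;\xi_t)$ and write $\mathbb E_{t-1}$ for expectation conditional on $\xi_1,\ldots,\xi_{t-1}$.

### 2.1. Definitions and Assumptions

**Definition 1** *A function $f$ is $\alpha$-exp-concave on $\mathcal W$ when $e^{-\alpha f}$ is concave there.*

The losses are differentiable, $\mathcal L$ is finite, and we use the three assumptions of Mahdavi et al. (2015).

(I) **Exp-concavity** Every $\ell(\cdot;\xi)$ is $\alpha$-exp-concave on $\mathcal W$.

(II) **Boundedness** The diameter of $\mathcal W$ is at most $D$.

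(III) **Lipschitzness** $\|\nabla\ell(\mathbf w;\xi)\|\le G$ for all $\mathbf w\in\mathcal W$ and all $\xi$.

Then $\mathcal L$ is convex and continuous on the compact set $\mathcal W$, and we fix a minimizer $\mathbf w_*$. The algorithm has a parameter $\beta$, for which we require

$$0<\beta\le\min\Big\{\frac1{8GD},\ \alpha\Big\}.\tag{2}$$

This includes the range $\beta\le\frac12\min\{\frac1{4GD},\alpha\}$ of the original theorem. Since $z\mapsto z^{\beta/\alpha}$ is concave and increasing, every loss is also $\beta$-exp-concave.

### 2.2. Stochastic Online Newton Step Algorithm

The following is the algorithm analyzed by Mahdavi et al. (2015), with the same step size.

**Algorithm 1** Fix $\lambda>0$ and $\mathbf w_1\in\mathcal W$, and set $\mathbf Z_1=\lambda\mathbf I$. For $t=1,\ldots,T$, compute $\mathbf g_t=\nabla\ell_t(\mathbf w_t)$ and

$$\mathbf Z_{t+1}=\mathbf Z_t+\mathbf g_t\mathbf g_t^\top,\tag{3}$$

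$$\mathbf w_{t+1}=\operatorname*{argmin}_{\mathbf w\in\mathcal W}\ \frac12\|\mathbf w-\mathbf w_t\|_{\mathbf Z_{t+1}}^2+\frac3\beta\langle\mathbf g_t,\mathbf w-\mathbf w_t\rangle.\tag{4}$$

Output $\widehat{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w_t$.

**Theorem 1** *Assume (I)–(III) and (2), and let $T\ge2$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\mathcal L(\widehat{\mathbf w})-\mathcal L(\mathbf w_*)=O\Big(\frac{d\log T+\log(1/\delta)}{\beta T}\Big).$$

This implies Theorem 1 of Mahdavi et al. (2015). The implied constant depends only on $\lambda/G^2$, so it is absolute for the choice $\lambda=G^2$.

## 3. Generalization of Stochastic Online Newton Step

Since $\beta GD\le1/8$, Theorem 1 follows from the explicit bound below.

**Theorem 2** *Assume (I)–(III) and (2). For every $\lambda>0$, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

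$$\mathcal L(\widehat{\mathbf w})-\mathcal L(\mathbf w_*)\le\frac1T\left[\frac{\lambda\beta}6D^2+\frac{3d}{2\beta}\log\Big(1+\frac{TG^2}{\lambda d}\Big)+\frac3\beta\log\frac1\delta\right].$$

The explicit bound of Mahdavi et al. (2015, Theorem 3) holds with probability $1-2\delta$ and has the same first two terms. In place of the third it has

$$\Gamma_1\log\frac{\sqrt{2T+1}}\delta+\Gamma_2\sqrt{\log\frac{2T+1}{\delta^2}},\qquad\Gamma_1=\frac{24}\beta+\frac{8\beta G^2D^2}3,\quad\Gamma_2=2GD+\frac{\beta G^2D^2}3,$$

which is larger. Theorem 2 therefore implies it.

Put $\gamma=\beta/3$ and define

$$\Phi_t=\frac{\exp\big(\frac{\gamma^2}2\|\mathbf w_t-\mathbf w_*\|_{\mathbf Z_t}^2\big)}{\sqrt{\det(\mathbf Z_t/\lambda)}}.$$

Up to a constant factor, $1/\Phi_t$ is the density of $\mathcal N(\mathbf w_t,\gamma^{-2}\mathbf Z_t^{-1})$ at $\mathbf w_*$. We need one deterministic fact about it, proved in Section 3.1.

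**Lemma 1** *For every sequence of samples and every $t$,*

$$\Phi_{t+1}\le\Phi_t\big(1-\gamma(\ell_t(\mathbf w_t)-\ell_t(\mathbf w_*))\big).$$

**Proof of Theorem 2** Let $\Delta_t=\mathcal L(\mathbf w_t)-\mathcal L(\mathbf w_*)$. Both $\mathbf w_t$ and $\Phi_t$ are determined by $\xi_1,\ldots,\xi_{t-1}$, so Lemma 1 gives

$$\mathbb E_{t-1}[\Phi_{t+1}]\le\Phi_t(1-\gamma\Delta_t)\le\Phi_te^{-\gamma\Delta_t}.$$

Hence the positive variables $M_t=\Phi_{t+1}\exp(\gamma\sum_{i=1}^t\Delta_i)$ satisfy $\mathbb E_{t-1}[M_t]\le M_{t-1}$, and $\mathbb E[M_T]\le M_0=\Phi_1$. By Markov's inequality, with probability at least $1-\delta$ we have $M_T\le\Phi_1/\delta$, that is,

$$\gamma\sum_{t=1}^T\Delta_t\le\log\Phi_1+\log\frac1{\Phi_{T+1}}+\log\frac1\delta.\tag{5}$$

Assumption (II) gives $\log\Phi_1\le\gamma^2\lambda D^2/2$. Assumption (III) gives $\operatorname{tr}\mathbf Z_{T+1}\le\lambda d+TG^2$, so the AM–GM inequality for the eigenvalues yields

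$$\log\frac1{\Phi_{T+1}}\le\frac12\log\det(\mathbf Z_{T+1}/\lambda)\le\frac d2\log\Big(1+\frac{TG^2}{\lambda d}\Big).$$

Insert these two bounds in (5) and divide by $\gamma T$. The theorem follows because $\mathcal L(\widehat{\mathbf w})-\mathcal L(\mathbf w_*)\le\frac1T\sum_t\Delta_t$ by convexity. ■

### 3.1. Proof of Lemma 1

Write $s=\gamma\langle\mathbf g_t,\mathbf w_t-\mathbf w_*\rangle$ and $q=\mathbf g_t^\top\mathbf Z_{t+1}^{-1}\mathbf g_t$. By (2), $|s|\le\gamma GD\le1/24$.

Completing the square in (4) shows that $\mathbf w_{t+1}$ is the projection of $\mathbf w_t-\gamma^{-1}\mathbf Z_{t+1}^{-1}\mathbf g_t$ onto $\mathcal W$ in the norm $\|\cdot\|_{\mathbf Z_{t+1}}$. Projection does not increase the distance to $\mathbf w_*\in\mathcal W$. Together with (3), this gives

$$\begin{aligned}\gamma^2\|\mathbf w_{t+1}-\mathbf w_*\|_{\mathbf Z_{t+1}}^2&\le\|\gamma(\mathbf w_t-\mathbf w_*)-\mathbf Z_{t+1}^{-1}\mathbf g_t\|_{\mathbf Z_{t+1}}^2\\&=\gamma^2\|\mathbf w_t-\mathbf w_*\|_{\mathbf Z_t}^2+s^2-2s+q.\end{aligned}$$

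Also by (3),

$$\frac{\det\mathbf Z_t}{\det\mathbf Z_{t+1}}=\det\big(\mathbf I-\mathbf Z_{t+1}^{-1}\mathbf g_t\mathbf g_t^\top\big)=1-q\le e^{-q}.$$

In the ratio of potentials $q$ cancels, leaving

$$\Phi_{t+1}/\Phi_t\le e^{-s+s^2/2}.\tag{6}$$

The concave function $e^{-\beta\ell_t}$ lies below its tangent at $\mathbf w_t$, so $e^{-\beta\ell_t(\mathbf w_*)}\le e^{-\beta\ell_t(\mathbf w_t)}(1+3s)$. Equivalently,

$$\gamma\big(\ell_t(\mathbf w_t)-\ell_t(\mathbf w_*)\big)\le\tfrac13\log(1+3s).\tag{7}$$

After adding (6) and (7), it remains to show that $h(s)\le1$, where $h(x)=e^{-x+x^2/2}+\frac13\log(1+3x)$. We have $h(0)=1$ and $h'(0)=0$, and for $|x|\le1/24$,

$$h''(x)=\big(1+(1-x)^2\big)e^{-x+x^2/2}-\frac3{(1+3x)^2}\le2.1\cdot1.05-\frac{64}{27}<0.$$

Thus $h\le1$ on this interval. ■

### 3.2. Remarks on the Proof

The proof is complete. We add that the same argument recovers two further features of the original analysis that do not appear in its theorem statements.

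*All horizons at once.* The sequence $M_t$ is a positive supermartingale, so $\Pr[\sup_tM_t>M_0/\delta]\le\delta$ (Ville, 1939). Using this in place of Markov's inequality shows that, with probability at least $1-\delta$, the bound of Theorem 2 holds for all $T$ simultaneously.

*Larger values of $\beta$.* The original proof uses its restriction on $\beta$ only through the quadratic inequality of Hazan et al. (2007), which in our notation reads

$$\gamma\big(\ell_t(\mathbf w_t)-\ell_t(\mathbf w_*)\big)\le s-\tfrac32s^2.$$

Suppose this is assumed instead of (2). Inequality (6) still holds, since its proof did not use (2). Put $\theta=(1+\gamma GD)^{-2}$ and $a=\theta(-s+s^2/2)$. Then $|a|\le\sqrt\theta\,|s|\le1$, so

$$(\Phi_{t+1}/\Phi_t)^\theta\le e^a\le1+a+a^2\le1-\theta\big(s-\tfrac32s^2\big)\le1-\theta\gamma\big(\ell_t(\mathbf w_t)-\ell_t(\mathbf w_*)\big).$$

The proof of Theorem 2 now applies to $\Phi_t^\theta$. Only the coefficient of $\log(1/\delta)$ changes, to $\frac3\beta(1+\beta GD/3)^2\le\Gamma_1/4$.

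## 4. Conclusions and Future Work

The high-probability bound for the averaged online Newton step follows from one pathwise inequality and Markov's inequality. The reason is visible to second order in $s$: the update costs $s^2/2$, linearizing the exponential costs another $s^2/2$, and exp-concavity supplies $3s^2/2$. This single comparison replaces the quadratic lower bound of the regret analysis, the concentration inequality and the control of the variance.

The factor $\log T$ enters only through $\det\mathbf Z_{T+1}$, and the argument does not remove it. A natural next question is whether a version of Lemma 1 in conditional expectation gives an equally short proof for the sub-Gaussian gradients treated by Wintenberger (2024).
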